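# Feedback Capacity of a Compound Channel with a Growing Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study compound finite-state channels with fixed finite alphabets and $n^{\alpha+o(1)}$ hidden states, where $n$ is the blocklength, $0\le\alpha<1$, and the number of states tends to infinity. Our main family consists of all channels in which the state selects one of finitely many memoryless channels and the selection process $V$ has entropy rate at most $h>0$, measured over windows longer than $\log n$. Intersymbol interference is allowed. We show that its feedback capacity is
$$\sup_{\lambda\ge0}\Big\{\min_{p_V}\max_{Q_X}\big[I(X;Y)+\lambda I(V;Y|X)\big]-\lambda\gamma h\Big\},\qquad \gamma=\max\Big\{1,\frac{\alpha}{1-\alpha}\Big\},$$
and we prove a strong converse. Exchanging the minimum and the maximum gives the random-code capacity without feedback. Thus not knowing the channel is free up to about $\sqrt n$ states, and beyond that point it multiplies the entropy rate by exactly $\alpha/(1-\alpha)$. For arbitrary families, we show that random codes achieve the max-inf of the directed information less $\gamma-1$ times the noise entropy, and that this coefficient is the best possible. Finally, we find the limiting per-letter minimax redundancy of hidden Markov sources in the same regime.

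## I. Introduction

A code for a compound channel must be reliable on every member of a family $\Theta$, although neither terminal is told which member is in use. For memoryless families, Blackwell, Breiman and Thomasian [1] and Wolfowitz [2] found the capacity $\max_Q\inf_\theta I(X;Y|\theta)$. Shrader and Permuter [3] showed that feedback exchanges the maximum and the infimum. For finite-state channels (FSCs), they extended the theorem of Lapidoth and Telatar [4] and obtained the feedback capacity
$$\lim_{n\to\infty}\max_{Q}\inf_{s_0,\theta}\frac1n I(X^n\to Y^n|s_0,\theta).\tag{1}$$

Formula (1) conditions on $\theta$, so the decoder pays nothing for its ignorance. This is because the number $k$ of states stays fixed while $n$ grows, as it does for the universal decoders of Feder and Lapidoth [5] and Lapidoth and Ziv [6]. However, a channel that remembers about $\log n$ letters already has polynomially many states in $n$. Formula (1) does not say what ignorance costs for such a channel. It is also a multi-letter expression, which is hard to evaluate when the channel has memory and feedback helps.

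Some results for growing $k$ are available. Elkayam and Feder [7] give universal decoders for metrics computed by deterministic machines with a growing state space. For hidden Markov sources, Han, Jiang and Wu [8] bound the redundancy by $O(k^2\log(n/k^2))$ when $n$ exceeds a multiple of $k^2$. Their matching lower bounds for a fixed alphabet require $n\ge k^D$ for a large constant $D$. Approximation by Markov chains, as in Sharan et al. [9] and in [8], loses $O(\log k/\log n)$ per letter. Counting parameters therefore suffices well below $\sqrt n$ states. To our knowledge, the exact loss between $\sqrt n$ and $n$ states was not known, for sources or for channels.

In this paper we determine that loss. For the family of all hidden fading mechanisms with a given entropy rate, we find the feedback capacity in single-letter form for $k=n^{\alpha+o(1)}\to\infty$ and every $\alpha<1$. The formula connects the memoryless compound channel to the arbitrarily varying channel. We also prove a coding theorem for arbitrary families with this many states.

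The factor $\alpha/(1-\alpha)$ arises as follows. A transition with $n/k$ equally likely successors uses $(1-\alpha)\log n$ nats of randomness. It selects a state whose name contains $\alpha\log n$ nats. A channel has room for $n$ such transitions, so they seldom repeat within a block, and the names look uniformly random to anyone who does not know the channel. Lemma 6 shows that no use of hidden states does better.

Several of our tools come from earlier work. Treating entropy as a budget is due to Neyman and Okada [10] and Gossner and Vieille [11] in repeated games, and reusing randomness that an observer has not seen appears in Gossner and Tomala [12]. We use the extractor of Elias [13] and the quadratic drift method described by Neely [14]. Our removal of shared randomness adapts ideas of Ahlswede [15] and Ahlswede and Csiszár [16].

Section II states the results. Section III proves the converse, and Section IV proves achievability. Section V evaluates the formula in examples. Section VI compares it with the capacity of the worst known channel, and Section VII treats hidden Markov sources.

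Logarithms are natural. We write $H(Y^n\|X^n)=\sum_iH(Y_i|Y^{i-1},X^i)$ and
$$I(X^n\to Y^n)=H(Y^n)-H(Y^n\|X^n)=\sum_iI(X^i;Y_i|Y^{i-1}).$$
A *causal kernel* is a product $U(y^n\|x^n)=\prod_iU(y_i|y^{i-1},x^i)$. A mixture of causal kernels is again a causal kernel.

## II. Problem statement and main results

An FSC $\theta$ has a law $P(y_i,s_i|x_i,s_{i-1},\theta)$ and a causal kernel
$$P(y^n\|x^n,s_0,\theta)=\sum_{s^n}\prod_{i=1}^nP(y_i,s_i|x_i,s_{i-1},\theta).$$
The alphabets $\mathcal X$ and $\mathcal Y$ are finite and fixed, with $|\mathcal Y|\ge2$. At blocklength $n$ we are given a family $\Theta_n$ of FSCs with at most $k=k_n$ states. Entropy rates are measured over windows of length $\ell=\ell_n$. We assume throughout that
$$k\to\infty,\qquad \frac{\log k}{\log n}\to\alpha\in[0,1),\qquad \frac{\ell}{\log n}\to\infty,\qquad\frac{\log\ell}{\log n}\to0.\tag{2}$$
For example, one may take $\ell=\lceil\log^2n\rceil$. We put
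$$\gamma=\max\{1,\alpha/(1-\alpha)\}.$$

The input $X_i$ is a function of a uniform message and of the feedback $Z^{i-1}$, where $Z_i$ is a fixed function of $Y_i$. *Full feedback* means $Z_i=Y_i$, and *no feedback* means that $Z_i$ is constant. A *random code* is selected by a key that the terminals share and that is independent of the channel.

A rate $R$ is achievable if there are codes of length $n$ with at least $e^{nR}$ messages such that
$$\sup_{\theta\in\Theta_n,\,s_0}P_e(s_0,\theta)\to0,$$
where $P_e$ is averaged over the message and the key. The capacity is the supremum of the achievable rates.

We now define the main family. Fix memoryless channels $W(y|x,v)$ indexed by a finite set $\mathcal V$. A *fading channel* is an FSC of the form
$$P(y_i,s_i|x_i,s_{i-1},\theta)=W(y_i|x_i,\nu(s_{i-1}))\,T(s_i|s_{i-1},x_i,y_i).$$
Here $\theta$ consists of the state set, the labeling $\nu$ of the states by elements of $\mathcal V$, and the transition law $T$. The fading process is $V_i=\nu(S_i)$. The Gilbert–Elliott channel is an example with two states.

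The channel has *no intersymbol interference* (ISI) if $T$ does not depend on $(x_i,y_i)$. The fading is *observable* if for each $(x,y)$ at most one $v$ has $W(y|x,v)>0$. This holds for additive noise, and whenever the receiver sees the fading.

The fading process is itself the output of an FSC, with input $(x_i,y_i)$ and law $T(s_i|s_{i-1},x_i,y_i)\mathbf 1\{v_i=\nu(s_i)\}$. Let $A(v^n\|x^n,y^n,s_0,\theta)$ be the causal kernel of that FSC. Under an input $Q(x^n\|y^{n-1})$, the joint law of $(X^n,Y^n,V^n)$ is the product of $Q$, $A$ and $\prod_iW(y_i|x_i,v_{i-1})$. Hence
$$H(V^n\|X^n,Y^n,s_0,\theta)=E\big[-\log A(V^n\|X^n,Y^n,s_0,\theta)\big].\tag{3}$$

**Definition 1.** The family $\Theta_n(W,h)$ consists of all fading channels with at most $k$ states such that
$$H(V^\ell\|X^\ell,Y^\ell,s_0,\theta)\le\ell h$$
for every $s_0$ and every input $Q(x^\ell\|y^{\ell-1})$.

For distributions $Q$ on $\mathcal X$ and $p$ on $\mathcal V$, let $(X,V,Y)$ have law $Q(x)p(v)W(y|x,v)$, and set
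$$F_\lambda(Q,p)=I(X;Y)+\lambda I(V;Y|X).$$
Define
$$\varphi_{FB}(\lambda)=\min_p\max_QF_\lambda(Q,p),\qquad\varphi_{NF}(\lambda)=\max_Q\min_pF_\lambda(Q,p),$$
and, with either subscript,
$$\Phi(\eta)=\sup_{\lambda\ge0}\{\varphi(\lambda)-\lambda\eta\}.$$

**Theorem 1.** *Assume (2), let $h>0$, and consider the family $\Theta_n(W,h)$.*

1. *With full feedback, the capacity is $\Phi_{FB}(\gamma h)$, for both deterministic and random codes.*
2. *With no feedback, the capacity for random codes is $\Phi_{NF}(\gamma h)$.*
3. *In both cases, the worst-case error probability tends to one at every higher rate.*

*If the fading is observable, the same statements hold for the subfamily with no ISI.*

Our second result assumes no structure on the family.

**Theorem 2.** *Assume (2). For any families $\Theta_n$ of FSCs with at most $k$ states and any feedback function, random codes achieve every positive rate below*
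$$\liminf_{n\to\infty}\ \sup_{Q(x^\ell\|z^{\ell-1})}\ \inf_{s_0,\ \theta\in\Theta_n}\frac1\ell\Big[I(X^\ell\to Y^\ell|s_0,\theta)-(\gamma-1)H(Y^\ell\|X^\ell,s_0,\theta)\Big].\tag{4}$$
*With full feedback, deterministic codes achieve the same rates. For every $\alpha\in(1/2,1)$, the statement is false if $\gamma-1$ is replaced by a smaller constant, even for additive noise with no ISI.*

In particular, the $\ell$-letter version of (1) remains achievable for all families if and only if $\alpha\le1/2$.

## III. The converse

We first build a source that looks more random than it is. We then build a channel of constant size that makes optimal use of a stream of random bits. The converse follows by feeding the source into the channel.

### A. A source that stretches randomness

A *word* is a string of length $w$ over an alphabet of size $q\ge2$. A *table* assigns a word to every pair consisting of a word and an index in $\{1,\dots,d\}$.

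Fix $\rho\in(0,1)$. The *generator* holds a word and emits its letters one at a time. When the word is used up, the generator *jumps* to a new word. With probability $\rho$ the new word is uniform. Otherwise the generator draws a uniform index and reads the table at the old word and that index. It starts from a fixed word that is already used up.

The generator has $wq^w$ states. For every table, a jump has entropy at most $\log2+\log d+\rho w\log q$.

**Lemma 3.** *Let the table entries be independent and uniform. The law of the first $t$ emitted words, averaged over the table, has divergence from the uniform law at most*
$$tw\log q\cdot\frac2\rho\sqrt{\frac{t}{dq^w}}.$$

*Proof.* Call a jump *stale* if it reads a table entry that was read before, and let $p_i$ be the probability that jump $i$ is stale. Let $\mathcal H_i$ consist of the first $i-1$ emitted words and the coins and indices of the first $i$ jumps. Then $\mathcal H_i$ determines whether jump $i$ is stale. If it is not stale, the $i$th word is uniform given $\mathcal H_i$. The first $t$ words therefore have entropy at least $\sum_i(1-p_i)w\log q$.

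Put $\epsilon=\sqrt{t/(dq^w)}$. Call a word *heavy* if at least $\epsilon d$ of its entries have been read. At most $t/(\epsilon d)=\epsilon q^w$ words are heavy, and the heavy set just before jump $i$ is determined by $\mathcal H_{i-1}$. Hence jump $i$ starts from a heavy word with probability at most $p_{i-1}+\epsilon$. From any other word, a uniform index is an old one with probability at most $\epsilon$. Thus
$$p_i\le(1-\rho)(p_{i-1}+2\epsilon).$$
Since $p_1=0$, induction gives $p_i\le2\epsilon/\rho$. ∎

We use the generator for $\alpha>1/2$, with $w\log q/\log n\to\alpha$ and $d=\lceil n/q^w\rceil$. It then has two properties.

- **(G1)** For every table, a jump has entropy at most $(1/\gamma+\rho+o(1))\,w\log q$.
- **(G2)** For a random table, the first $O(n)$ letters have divergence $o(n)$ from the uniform law.

Property (G2) is Lemma 3 with $t=O(n/\log n)$.

### B. A channel driven by a stream of bits

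We treat full feedback and no feedback together, and write $\varphi,\Phi$ for the corresponding functions. Fix $\eta>0$ and $\delta>0$, and put $\Lambda=2\log|\mathcal Y|/\eta$. Write
$$W_p(y|x)=\sum_vp(v)W(y|x,v),\qquad L(x,p)=I(V;Y|X=x)\quad\text{for }V\sim p.$$
The following dual description of $\varphi$ is proved in Appendix A.

**Lemma 4.** *There is a finite set $\mathcal A$ of actions with the following properties. Each $a\in\mathcal A$ has a distribution $p_a$ on $\mathcal V$ with dyadic rational entries and a strictly positive distribution $G_a$ on $\mathcal Y$. For each $\lambda\in[0,\Lambda]$ there is a distribution $\mu_\lambda$ on $\mathcal A$ such that, for all $x$,*
$$\sum_a\mu_\lambda(a)\big[D(W_{p_a}(\cdot|x)\|G_a)+\lambda L(x,p_a)\big]\le\varphi(\lambda)+\delta.\tag{5}$$
*In the case of full feedback, each $\mu_\lambda$ is a point mass.*

Choose an integer $c$ and maps $\psi_a:\{0,1\}^c\to\mathcal V$ that carry the uniform law to $p_a$. Choose $\eta'\in(0,\eta)$ with $\Lambda(\eta-\eta')\le\delta/2$.

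The channel works in frames of $b$ letters and reads $r=\lfloor b\eta'/\log2\rfloor$ bits per frame from an external stream. It keeps a reservoir of at most $B\ge2bc$ bits, initially empty. Let $\Delta_j$ be $B$ minus the number of stored bits at the start of frame $j$, and put
$$\lambda_j=\Lambda\Delta_j/B.$$
This is the price that the channel puts on randomness. Frame $j$ runs as follows.

1. If $\Delta_j>B/2$, the frame is *idle* and uses a fixed fading value. We regard this as one extra action, with $p_a$ a point mass and $G_a$ uniform. Put $\kappa_j=0$.
2. Otherwise the frame is *active*. The channel draws $a\sim\mu_{\lambda_j}$ and removes $bc$ bits from the reservoir. It groups them as $\omega=(\omega_1,\dots,\omega_b)$ and uses the fading value $\psi_a(\omega_i)$ for the $i$th letter.
3. At the end of an active frame, let $\mathcal T$ be the set of all $\omega'$ for which $(\omega'_i,x_i,y_i)_{i\le b}$ has the same joint type as $(\omega_i,x_i,y_i)_{i\le b}$. Order $\mathcal T$ lexicographically and cut it into pieces whose sizes are the powers of two in the binary expansion of $|\mathcal T|$. If $\omega$ lies in the piece of size $2^e$, its position in that piece is returned to the reservoir as $e$ bits. The net consumption is $\kappa_j=bc-e$.
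4. At the end of every frame, $r$ stream bits are added and any overflow is discarded.

Apart from the stream, this is a fading channel whose number of states does not depend on $n$. Its state holds the reservoir, the action, $\omega$, and the inputs and outputs of the current frame. The last transition of a frame also sets up the next frame.

If the fading is observable, we use instead
$$\mathcal T=\{\omega':\psi_a(\omega'_i)=\psi_a(\omega_i)\text{ for all }i\}.$$
The state then holds the position in the frame in place of the inputs and outputs, and the channel has no ISI.

**Lemma 5.** *Let the stream bits be independent and uniform. For all sufficiently large $b$, there are $B$ and $c_0>0$ such that, for all large $n$, every code of length $n$ and rate at least $\Phi(\eta)+6\delta$ decodes correctly with probability at most $e^{-c_0n}$.*

*Proof.* By conditioning on the key, we may assume that the code is deterministic. Pad it to $J=\lceil n/b\rceil$ frames. The *record* of an active frame is the pair formed by the joint type and $e$, or just $e$ in the observable case. It takes polynomially many values in $b$. Let $\mathcal F_j$ be generated by the message and by the actions, outputs and records of the first $j$ frames.

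*Step 1: the reservoir stays uniform.* We claim that $\mathcal F_{j-1}$ determines $\Delta_j$, and that given $\mathcal F_{j-1}$ the stored bits are independent and uniform. Suppose this holds at the start of an active frame. The outputs of the frame depend on the reservoir only through $\omega$. Given the action and the outputs, the law of $\omega$ is proportional to $\prod_iW(y_i|x_i,\psi_a(\omega_i))$, because each $x_i$ is determined by the message and earlier outputs. This product is constant on $\mathcal T$. In the observable case it also vanishes outside $\mathcal T$.

Given the record as well, $\omega$ is therefore uniform on its piece. The returned bits are uniform and independent of the other stored bits. Adding stream bits and discarding overflow preserve this, so the claim follows by induction.

In particular, given $\mathcal F_{j-1}$, the action $a$, and the earlier outputs of frame $j$, the next output has law $W_{p_a}(\cdot|X_i)$.

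*Step 2: the balance in one frame.* All entropies and expectations in this step are conditional on $\mathcal F_{j-1}$. In an active frame,
$$I(\omega;Y^b|a)=\sum_{i=1}^bE\,L(X_i,p_a),\qquad E[e]\log2=H(\omega|a,Y^b,\text{record}).$$
Since $H(\omega|a)=bc\log2$ and the record has entropy $O(\log b)$,
$$E[\kappa_j]\log2\le\sum_{i=1}^bE\,L(X_i,p_a)+O(\log b).\tag{6}$$
Define the score of the frame by
$$\xi_j=\sum_{i=1}^b\log\frac{W_{p_a}(Y_i|X_i)}{G_a(Y_i)}.$$
Its mean is $\sum_iE\,D(W_{p_a}(\cdot|X_i)\|G_a)$.

With full feedback, the action is determined by $\mathcal F_{j-1}$. With no feedback, the inputs are determined by $\mathcal F_{j-1}$. In either case $X_i$ and $a$ are conditionally independent, so (5) applies. Together with (6) and $\varphi(\lambda)\le\Phi(\eta)+\lambda\eta$, it gives
$$E[\xi_j+\lambda_j\kappa_j\log2]\le b(\Phi(\eta)+\delta)+\lambda_jb\eta+O(\log b).$$
This also holds in an idle frame, where $E\xi_j\le b\log|\mathcal Y|\le\lambda_jb\eta$, because $\Phi(\eta)\ge0$.

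Put $\zeta_j=\xi_j+\lambda_j(\kappa_j-r)\log2$. By the choice of $\eta'$, for large $b$ we have
$$E[\zeta_j|\mathcal F_{j-1}]\le b(\Phi(\eta)+2\delta).\tag{7}$$

*Step 3: the sum over frames.* We have $\Delta_{j+1}=\max\{0,\Delta_j+\kappa_j-r\}$, so
$$\Delta_{j+1}^2\le\Delta_j^2-2\Delta_j(r-\kappa_j)+(bc+r)^2.$$
Summing over $j$ gives
$$\sum_j\lambda_j(r-\kappa_j)\log2\le\Lambda B+\Lambda J(bc+r)^2/B.$$
The right side is at most $bJ\delta$ if first $B$ and then $n$ is large. The variables $\zeta_j$ are almost surely bounded by a constant. By (7) and Azuma's inequality, the event
$$\mathcal E=\Big\{\sum_j\xi_j\le bJ(\Phi(\eta)+4\delta)\Big\}$$
fails with probability exponentially small in $n$, uniformly over codes.

*Step 4: counting messages.* By Step 1, the probability of a given sequence of actions and outputs, given the message, is at most $\prod_iW_{p_a}(y_i|x_i)$. Here $a$ is the action in force at time $i$. On $\mathcal E$ this product is at most $e^{bJ(\Phi(\eta)+4\delta)}\prod_iG_a(y_i)$. Sum over the $M$ disjoint decoding sets and over the action sequences. This gives
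$$\Pr(\text{correct},\mathcal E)\le M^{-1}(|\mathcal A|+1)^Je^{bJ(\Phi(\eta)+4\delta)},$$
which is exponentially small once $\log(|\mathcal A|+1)\le b\delta$. ∎

### C. Proof of the converse in Theorem 1

Take $\eta=\gamma h$. The sum defining $A$ contains the term of the actual state path. By (3), every fading channel therefore satisfies
$$H(V^\ell\|X^\ell,Y^\ell,s_0,\theta)\le\sum_{i=1}^\ell H(S_i|S_{i-1},X_i,Y_i).\tag{8}$$

If $\alpha\le1/2$, let the channel draw the stream bits as part of its transitions. For every initial state and input, (8) is at most $(\ell/b+1)(\log|\mathcal A|+b\eta')$. Since $\eta'<h$, this is at most $\ell h$ for large $b$ and $n$. As $k\to\infty$, the channel belongs to $\Theta_n(W,h)$ for large $n$, and Lemma 5 applies.

If $\alpha>1/2$, take the stream from the generator with $q=2$. Choose the largest $w$ for which the combined channel has at most $k$ states. Then $w\log2/\log n\to\alpha$. A window of length $\ell$ contains at most $(\ell/b+1)r/w+1$ jumps. By (G1) and $w=o(\ell)$, the right side of (8) is at most
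$$\ell\Big[\frac{\log|\mathcal A|}b+\eta'\Big(\frac1\gamma+\rho\Big)+o(1)\Big].$$
Since $\eta'<\gamma h$, this is at most $\ell h$ for small $\rho$ and large $b$ and $n$. So every table gives a member of $\Theta_n(W,h)$.

Fix a code of rate at least $\Phi(\gamma h)+6\delta$, and let $P_c$ be its probability of correct decoding, averaged over a random table. The generator runs independently of the rest of the system. By data processing, (G2) and Lemma 5,
$$P_c\,c_0n\le o(n)+\log2.$$
Hence the error probability is $1-o(1)$ for some table.

In both cases $\delta$ is arbitrary, and the channels have no ISI when the fading is observable. This proves the converse and part 3 of Theorem 1. ∎

## IV. Achievability

The proof has three steps. We first construct one causal kernel that dominates a power of every $k$-state kernel. We then reduce coding to a lower bound on the directed information of mixtures of channels. Finally, we use the kernel to prove that bound.

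### A. A universal channel

**Lemma 6.** *Fix finite input and output alphabets, and let $\log k/\log n\to\alpha<1$. There are causal kernels $U$ and numbers $\gamma_n\to\gamma$ such that*
$$-\log U(y^n\|x^n)\le-\gamma_n\log P(y^n\|x^n,s_0,\theta)+O(n/\log n),$$
*uniformly over all FSCs $\theta$ with at most $k$ states, all $s_0$, and all $(x^n,y^n)$.*

Deleting the unlikely transitions of $\theta$ would not prove this, because a likely output sequence may arise from many unlikely state paths. We sample the transitions instead.

*Proof.* By adding unused states, assume that there are exactly $k$. Put
$$K=k|\mathcal Y|,\qquad\rho=\frac1{\log n},\qquad d=\Big\lfloor\frac n{k\log^4n}\Big\rfloor,\qquad\tau=\frac d{\log^4n},$$
and let $\gamma_n=\max\{1,\log(K/\rho)/\log\tau\}$. Then $\gamma_n\to\gamma$, and $\tau^{\gamma_n}\ge K/\rho$ for large $n$.

*Step 1: one transition.* Let $P$ be a distribution on $K$ points, and let $\hat P$ be the empirical law of $d$ independent samples from it. Put $\tilde P=(1-\rho)\hat P+\rho/K$. We write $P(f)$ for the mean of $f$ under $P$. We claim that every $f\ge0$ satisfies
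$$E\log\tilde P(f^{\gamma_n})\ge\gamma_n\log P(f)-\epsilon_n,\tag{9}$$
where $\epsilon_n=O(1/\log n)$ does not depend on $P$ or $f$.

We may assume that $P(f)=1$. If $\max f\ge\tau$, the uniform part alone gives $\tilde P(f^{\gamma_n})\ge\rho\tau^{\gamma_n}/K\ge1$.

Otherwise $P(f^2)\le\tau$. By Chebyshev's inequality, $\hat P(f)\ge1-\rho$ except with probability $\tau/(d\rho^2)=1/\log^2n$. When $\hat P(f)\ge1-\rho$, Jensen's inequality gives $\tilde P(f^{\gamma_n})\ge(1-\rho)^{1+\gamma_n}$. We always have $\tilde P(f^{\gamma_n})\ge\rho/K$, since $\max f\ge1$. Thus (9) holds with
$$\epsilon_n=-(1+\gamma_n)\log(1-\rho)+\frac{\log(K/\rho)}{\log^2n}.$$

*Step 2: the kernel.* Cut time into segments of length $b=\lceil\log^2n\rceil$, the last one possibly shorter. A *dictionary* gives a list of $d$ pairs $(y,s')$ for each position $j\le b$, input $x$ and state $s$. It defines a channel as follows. At the start of each segment the state is redrawn uniformly. At position $j$ the transition law $\tilde P_j(y,s'|x,s)$ is $1-\rho$ times the empirical law of the corresponding list, plus $\rho/K$.

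Let $U$ be the uniform mixture of these channels over all dictionaries. The logarithm of their number is
$$b|\mathcal X|kd\log K=O(n/\log n).$$

*Step 3: one segment.* Fix $\theta$, and draw all list entries independently from the laws $P(\cdot,\cdot|x,s,\theta)$. Fix the inputs and outputs of a segment of length $m\le b$. Let $\beta_j(s)$ be the probability under $\theta$ of the outputs after position $j$, for the given inputs, starting from state $s$. Let $\tilde\beta_j(s)$ be the same quantity for the dictionary channel. Both equal one at $j=m$. We show by backward induction that
$$E\log\tilde\beta_j(s)\ge\gamma_n\log\beta_j(s)-(m-j)\epsilon_n.\tag{10}$$

The variables $\tilde\beta_j(s')$ are independent of $\tilde P_j$, because they use only later lists. The logarithm of a positive combination of exponentials is convex. Jensen's inequality and (10) therefore give
$$\begin{aligned}E\big[\log\tilde\beta_{j-1}(s)\,\big|\,\tilde P_j\big]&\ge\log\sum_{s'}\tilde P_j(y_j,s'|x_j,s)\,e^{E\log\tilde\beta_j(s')}\\&\ge\log\sum_{s'}\tilde P_j(y_j,s'|x_j,s)\,\beta_j(s')^{\gamma_n}-(m-j)\epsilon_n.\end{aligned}$$
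Apply (9) to $f(y,s')=\mathbf 1\{y=y_j\}\beta_j(s')$, whose mean under $P(\cdot,\cdot|x_j,s,\theta)$ is $\beta_{j-1}(s)$. This proves (10) for $j-1$.

*Step 4: the whole block.* The probability $P(y^n\|x^n,s_0,\theta)$ is at most the product over segments of $\max_s\beta_0(s)$. In each segment the dictionary channel starts at a maximizing state with probability at least $1/k$. Sum (10) over the segments. The expected log-probability of $y^n$ under the dictionary channel is then at least
$$\gamma_n\log P(y^n\|x^n,s_0,\theta)-n\epsilon_n-\lceil n/b\rceil\log k.$$
Some dictionary attains at least this value, and its weight in $U$ is $e^{-O(n/\log n)}$. ∎

### B. From mixtures to codes

Let $N$ be the largest multiple of $\ell$ with $\ell^4N\le n-\ell^2$. By (2), $\log k/\log N\to\alpha$. A *prior* $\pi$ is a finitely supported distribution on pairs $(\theta,s_0)$ with $\theta\in\Theta_n$. We write $I_\pi$ and $H_\pi$ for quantities computed when $(\theta,s_0)$ is drawn from $\pi$ and is not revealed.

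**Lemma 7.** *Suppose that for all large $n$ and every prior $\pi$, some input $Q(x^N\|z^{N-1})$ satisfies $I_\pi(X^N\to Y^N)\ge NR'$. Then random codes achieve every positive rate $R<R'$. Deterministic codes do so as well if the feedback is full and the following condition holds.*

**(D)** *There is a constant $\beta<1$ and, for all large $n$, a list of at most $e^{\ell^2}$ code-trees of a common depth at most $\ell$, such that under a uniformly chosen tree no output sequence has probability above $\beta$, for any $\theta\in\Theta_n$ and $s_0$.*

As in [3], a code-tree is a deterministic rule that selects each input from the earlier feedback. The lemma is proved in Appendix B.

### C. Achievability in Theorems 1 and 2

*Theorem 1.* Fix $\lambda\ge0$ and a prior $\pi$. Let $p_i$ be the posterior law of $V_{i-1}$ given $(X^{i-1},Y^{i-1})$. With full feedback, draw $X_i$ from a maximizer of $F_\lambda(\cdot,p_i)$. With no feedback, draw the inputs independently from a maximizer in the definition of $\varphi_{NF}(\lambda)$. In both cases $X_i$ and $V_{i-1}$ are independent given $(X^{i-1},Y^{i-1})$, so
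$$I_\pi(X_i;Y_i|X^{i-1},Y^{i-1})+\lambda I_\pi(V_{i-1};Y_i|X^i,Y^{i-1})\ge\varphi(\lambda).\tag{11}$$

The second terms in (11) are limited by the entropy of the fading. To see this, put $u_i=H_\pi(V_0^i|X^i,Y^i)$. The chain rule gives
$$u_i\le u_{i-1}-I_\pi(V_{i-1};Y_i|X^i,Y^{i-1})+H_\pi(V_i|V_1^{i-1},X^i,Y^i).$$
Since $u_0\le\log|\mathcal V|$ and $u_N\ge0$,
$$\sum_{i=1}^NI_\pi(V_{i-1};Y_i|X^i,Y^{i-1})\le\log|\mathcal V|+H_\pi(V^N\|X^N,Y^N).\tag{12}$$

We next bound this entropy for a fixed $(\theta,s_0)$. In the sum defining $A$, keep only the paths that agree with the actual states at multiples of $\ell$. What remains is a product over windows. Each factor is the kernel $A$ of the window, started at its actual first state, times the conditional probability of its last state. Given the whole past, the inputs of a window follow some law $Q(x^\ell\|y^{\ell-1})$. Definition 1 therefore gives
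$$E[-\log A(V^N\|X^N,Y^N,s_0,\theta)]\le\frac N\ell(\ell h+\log k)=N(h+o(1)).\tag{13}$$

Now apply Lemma 6 at length $N$, with input alphabet $\mathcal X\times\mathcal Y$ and output alphabet $\mathcal V$. Entropy is at most cross-entropy, so (13) yields
$$H_\pi(V^N\|X^N,Y^N)\le E_\pi[-\log U(V^N\|X^N,Y^N)]\le N(\gamma h+o(1)),\tag{14}$$
uniformly in $\pi$. Finally, $I(X^i;Y_i|Y^{i-1})\ge I(X_i;Y_i|X^{i-1},Y^{i-1})$. Combining this with (11), (12) and (14), we obtain
$$I_\pi(X^N\to Y^N)\ge N\big(\varphi(\lambda)-\lambda\gamma h-o(1)\big).$$
By Lemma 7, random codes achieve every rate below $\Phi(\gamma h)$.

For (D), take the list of single input letters and $\beta=\max_{v,y}|\mathcal X|^{-1}\sum_xW(y|x,v)$. If $\beta=1$, some $W(\cdot|\cdot,v)$ has a constant output. Then $\Phi=0$ and there is nothing to prove. This completes the proof of Theorem 1. ∎

*Theorem 2.* Let $R_1>0$ be smaller than (4). For large $n$, choose $Q$ such that
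$$H(Y^\ell|s,\theta)-\gamma H(Y^\ell\|X^\ell,s,\theta)\ge\ell R_1\quad\text{for all }s,\theta.\tag{15}$$
Use $Q$ independently in each of the $N/\ell$ windows. Conditioning on the past and on the state at the start of each window shows that $H(Y^N|s_0,\theta)$ is at least the expected sum of the terms $H(Y^\ell|s,\theta)$ at those states. The argument for (13) shows that $H(Y^N\|X^N,s_0,\theta)$ is at most the expected sum of the terms $H(Y^\ell\|X^\ell,s,\theta)$ at the same states, plus $(N/\ell)\log k$. By Lemma 6, for every prior,
$$I_\pi(X^N\to Y^N)\ge E_\pi\big[H(Y^N|s_0,\theta)-\gamma H(Y^N\|X^N,s_0,\theta)\big]-o(N)\ge N(R_1-o(1)).$$
Lemma 7 gives the result for random codes.

It remains to check (D). By (15), $H(Y^\ell|s,\theta)\ge\ell R_1$. By Fano's inequality, for large $\ell$ no output sequence has probability above $1-R_1/(2\log|\mathcal Y|)$. Round each conditional distribution in $Q$ to multiples of $\ell^{-2}$. This changes the output law by at most $|\mathcal X|/\ell$ in total variation. The rounded input is generated by $\ell$ uniform digits in $\{1,\dots,\ell^2\}$, and hence by a list of $\ell^{2\ell}\le e^{\ell^2}$ code-trees. The last assertion of Theorem 2 is proved in Example 1. ∎

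## V. Evaluation of the capacity

The function $\Phi$ is convex and nonincreasing, and its two ends are classical capacities.

If $\eta\ge\log|\mathcal V|$, then $\lambda=0$ is optimal, since $I(V;Y|X)\le\log|\mathcal V|$. Both formulas then equal
$$C_{AV}=\max_Q\min_pI(X;Y),$$
the random-code capacity of the arbitrarily varying channel [17].

As $\eta\downarrow0$, $\Phi(\eta)$ increases to $\lim_{\lambda\to\infty}\varphi(\lambda)$. In this limit a minimizing $p$ must have $L(x,p)\to0$ for every $x$. (Without feedback, apply this to each $Q$ of full support.) If $L(x,p)=0$ for all $x$, then $W_p$ is one of the given channels. The limits are therefore $\min_v\max_QI(X;Y|V=v)$ with feedback and $\max_Q\min_vI(X;Y|V=v)$ without it. These are the memoryless compound capacities of [3] and [1], [2].

**Example 1 (additive noise).** Let $\mathcal X=\mathcal Y=\mathcal V=\mathbb Z_q$ and $Y_i=X_i+V_{i-1}$. The uniform input is optimal for every $p$, so
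$$\varphi(\lambda)=\min_p\{\log q+(\lambda-1)H(p)\}=\min\{1,\lambda\}\log q.$$
The fading is observable. Hence, with or without ISI, both capacities in Theorem 1 equal
$$(\log q-\gamma h)^+.\tag{16}$$
Feedback does not help, as was the case for the compound Gilbert–Elliott channel in [3].

Take the subfamily with no ISI and $0<h<(\log q)/\gamma$. The uniform input gives $H(Y^\ell|s_0,\theta)=\ell\log q$ and $H(Y^\ell\|X^\ell,s_0,\theta)\le\ell h$. If $\gamma$ is replaced in (4) by $\gamma'\in[1,\gamma)$, that expression is at least $\log q-\gamma'h$, which exceeds (16). This finishes the proof of Theorem 2.

Formula (16) also tells us how long a code must be. Let $0<R<\log q-h$ and $n=k^{\sigma+o(1)}$ with $\sigma>1$. Then $R$ is achievable if $\sigma$ is greater than
$$1+\frac h{\log q-R},$$
and it is not achievable if $\sigma$ is smaller. The threshold increases to $2$ as $R$ approaches $\log q-h$.

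**Example 2 (two bands, one of which is blocked).** The input is a band $j\in\{1,2\}$ together with one of $q\ge2$ symbols. The fading value is the blocked band. The receiver sees $j$, and it sees the symbol unless band $j$ is blocked, in which case it sees an erasure. The fading is observable, and $L(x,p)=H(p)$.

Put $C_0=\log(2\sqrt q)$, $\Delta=\log\frac{q+1}{2\sqrt q}$ and $t=|p(1)-p(2)|$. Then
$$\max_QI(X;Y)=\log\big(q^{p(1)}+q^{p(2)}\big)=C_0+\log\cosh\frac{t\log q}2.$$
The function $u\mapsto\log\cosh\sqrt u$ is concave, and $H(p)\ge(1-t^2)\log2$. The last expression is therefore at least $C_0+\Delta(1-H(p)/\log2)$, with equality at $t=0$ and $t=1$. It follows that $\varphi_{FB}(\lambda)=C_0+\min\{\Delta,\lambda\log2\}$, and the feedback capacity is
$$C_0+\Delta\Big(1-\frac{\gamma h}{\log2}\Big)^+.$$

Without feedback the capacity is $C_0$. Indeed, the uniform input gives $I(X;Y)=C_0$ for every $p$, and no input gives more for both point masses. Thus, for $h<\log2$, feedback helps exactly when $\alpha<\log2/(h+\log2)$.

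## VI. When not knowing the channel is free

Shrader and Permuter [3] note that for channels with memory, feedback need not achieve the infimum of the individual capacities. For our family we can say exactly when it does. Let $C_{\rm known}$ be the infimum, over sequences $\theta_n\in\Theta_n(W,h)$, of the full-feedback capacity of the one-member families $\{\theta_n\}$.

**Corollary 8.** *Under the assumptions of Theorem 1, $C_{\rm known}=\Phi_{FB}(h)$. The compound feedback capacity equals $C_{\rm known}$ if and only if $\alpha\le1/2$ or $C_{\rm known}=C_{AV}$.*

*Proof.* For a single channel, replace $U$ in (14) by the average of $A$ over the initial states. By (13), the bound then holds with $h$ in place of $\gamma h$. Hence $C_{\rm known}\ge\Phi_{FB}(h)$. For the reverse inequality, use the channel of Section III-B with $\eta=h$ and truly random bits. It has constant size and belongs to $\Theta_n(W,h)$ for large $n$, whatever $\alpha$ is.

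If $\gamma>1$ and $\Phi_{FB}(\gamma h)=\Phi_{FB}(h)$, then $\Phi_{FB}$ is constant on $[h,\infty)$ by convexity and monotonicity. Its value there is $C_{AV}$. The other implication follows from $C_{AV}\le\Phi_{FB}(\gamma h)\le\Phi_{FB}(h)$. ∎

## VII. Redundancy of hidden Markov sources

A hidden Markov source is an FSC with a single input letter. Its minimax redundancy is
$$\mathrm{Red}(n,k)=\min_U\sup_{\theta,s_0}D(P_{Y^n|s_0,\theta}\|U),$$
where the supremum is over sources with at most $k$ states.

**Corollary 9.** *Fix an alphabet of size $q\ge2$, and let $\log k/\log n\to\alpha\in(0,1)$. Then*
$$\frac1n\mathrm{Red}(n,k)\to\Big(2-\frac1\alpha\Big)^+\log q.$$
*The minimax pointwise redundancy has the same limit.*

*Proof.* The claimed limit equals $(1-1/\gamma)\log q$. Mix the law in Lemma 6 equally with the uniform law. A sequence of probability $e^{-t}$ then has pointwise redundancy at most
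$$\min\{\gamma_nt,\,n\log q\}-t+o(n)\le(1-1/\gamma_n)\,n\log q+o(n).$$

For the lower bound, let $\alpha>1/2$ and use the generator with a random table and the largest $w$ such that $wq^w\le k$. The redundancy is at least the mutual information between the table and $Y^n$. By (G1) and (G2), this is at least $(1-1/\gamma-\rho-o(1))\,n\log q$. Let $\rho\to0$. ∎

## VIII. Conclusion

For hidden fading of bounded entropy rate and $n^{\alpha+o(1)}$ states with $\alpha<1$, the compound feedback capacity has a single-letter form. The number of states enters only through the factor $\max\{1,\alpha/(1-\alpha)\}$. The same factor gives the best coefficient in the general bound (4) and determines the redundancy of hidden Markov sources.

Three questions remain. When the fading is not observable and ISI is excluded, Theorem 1 gives only a lower bound, because our converse uses ISI to recycle randomness. Without feedback, we have determined the capacity only for random codes. Finally, our codes are obtained by minimax arguments and are not computationally efficient.

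## Appendix A. Proof of Lemma 4

Fix $\lambda$. We first find a finitely supported law $\mu$ on distributions $p$ such that
$$\max_Q\sum_p\mu(p)F_\lambda(Q,p)\le\varphi(\lambda)+\delta/4.$$
With full feedback, take a point mass at a minimizer. With no feedback, uniform continuity lets us restrict $p$ to a finite set at a cost of $\delta/4$. The sum is concave in $Q$ and linear in $\mu$, so the minimax theorem supplies $\mu$.

Let $Q^*$ maximize the sum, and let $G_p$ be the output law of $W_p$ under $Q^*$. The one-sided derivative at $Q^*$ toward the point mass at $x$ is nonpositive. This says that
$$\sum_p\mu(p)\big[D(W_p(\cdot|x)\|G_p)+\lambda L(x,p)\big]\le\sum_p\mu(p)F_\lambda(Q^*,p).$$

Mix each $G_p$ with a small amount of the uniform law, at a cost of at most $\delta/4$. With these output laws fixed, the left side is continuous in the distributions $p$. We may therefore make them dyadic at a further cost of $\delta/4$. Finally, both sides of (5) are Lipschitz in $\lambda$ with constant $\log|\mathcal V|$ when $\mu$ is fixed. The actions obtained from a sufficiently fine finite grid thus serve all of $[0,\Lambda]$. ∎

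## Appendix B. Proof of Lemma 7

*Reduction to finitely many channels.* Quantize the transition probabilities and keep one member of $\Theta_n$ from each nonempty cell. We can arrange that every $\theta$ has a representative with the same state set whose one-step laws are within $n^{-2}$ in total variation, using $\exp(O(k^2\log n))$ representatives. The error probabilities of any code on $\theta$ and on its representative differ by at most $1/n$. Let $\Gamma$ be the set of all pairs of a representative and one of its states. For large $n$, $|\Gamma|\le e^{n^3}$.

*A common decoding metric.* A *scheme* is an input $Q(x^N\|z^{N-1})$ together with a function $g(x^N,y^N)\ge1/2$ such that
$$\sum_{x^N}Q(x^N\|z^{N-1})\,g(x^N,y^N)\le1\quad\text{for every }y^N.\tag{17}$$
Given a prior $\pi$ on $\Gamma$, take the input in the hypothesis and
$$g=\frac12+\frac{P_\pi(y^N\|x^N)}{2P_\pi(y^N)},$$
where the ratio is zero if its denominator vanishes. This is a scheme, and $E_\pi\log g\ge NR'-\log2$.

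Consider the convex hull of the vectors $(E_{\theta,s}\log g)_{(\theta,s)\in\Gamma}$ over all schemes. It contains a vector whose coordinates all exceed $NR'-1$. Otherwise a separating hyperplane would give a prior that contradicts the previous paragraph. So there is a random choice of scheme with $E_{\theta,s}\log g\ge NR'-1$ for every $(\theta,s)\in\Gamma$.

*Random codes.* Use $J=\ell^4$ sub-blocks of length $N$, so that $JN=n-o(n)$. For each sub-block, independently draw a scheme and then one code-tree per message from its input law. Take $M$ messages with $e^{nR}\le M\le2e^{nR}$, and fix $R''\in(R,R')$. The decoder looks for a unique message whose product of metrics is at least $e^{JNR''}$.

By (17), the product for a wrong message has mean at most one. The probability that some wrong message passes is at most $Me^{-JNR''}$.

For the true message, let $\xi_j$ be $N^{-1}\log g$ in sub-block $j$. Condition on everything before that sub-block, including the current state. Then $\xi_j\ge-1$ and $E\xi_j\ge R'-1/N$. By (17), $Eg\le|\mathcal Y|^N$, so $Ee^{\xi_j}\le|\mathcal Y|$ and $E\xi_j^2\le1+2|\mathcal Y|$. Since $e^u\le1+u+u^2$ for $u\le1$, we have for $0<t\le1$
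$$Ee^{-t\xi_j}\le\exp\big\{-t(R'-1/N)+t^2(1+2|\mathcal Y|)\big\}.$$
Take $t$ small and apply the Chernoff bound. For some $c_1>0$, the total error probability is at most $e^{-2c_1\ell^4}$ on all of $\Gamma$. This proves the first assertion.

*Deterministic codes.* Assume full feedback and (D), with a list of $t$ trees. Take $M$ divisible by $t^\ell\le e^{\ell^3}$. The residue of the message modulo $t^\ell$ gives $\ell$ independent uniform indices into the list. The encoder first sends the corresponding trees. This preamble uses at most $\ell^2$ letters, and each of its output sequences has probability at most $\beta^\ell$.

Assign to each possible preamble output an independent realization of the random code. Both terminals see the preamble output, and they use the assigned code for the entire message.

Call a code *bad* for $(\theta,s)$ if its error probability there exceeds $e^{-c_1\ell^4}$. By Markov's inequality this has probability at most $e^{-c_1\ell^4}$. The probability that at least $n^3$ assigned codes are bad for a given pair is at most
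$$\big(|\mathcal Y|^{\ell^2}e^{-c_1\ell^4}\big)^{n^3}\le e^{-2n^3}.$$
We can therefore fix an assignment with fewer than $n^3$ bad codes for every pair in $\Gamma$.

For each representative $\theta$, the selected code is bad for some state with probability at most $kn^3\beta^\ell$. This tends to zero because $\ell/\log n\to\infty$. Given the residue, the preamble output and the state after the preamble, the message is uniform on a fraction $t^{-\ell}$ of all messages. If the selected code is not bad, the conditional error probability is thus at most $e^{\ell^3-c_1\ell^4}\to0$. ∎

## References

[1] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, 1959.

[2] J. Wolfowitz, "Simultaneous channels," *Arch. Rational Mech. Anal.*, vol. 4, 1959.

[3] B. Shrader and H. Permuter, "Feedback capacity of the compound channel," arXiv:0711.0705, 2007.

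[4] A. Lapidoth and İ. E. Telatar, "The compound channel capacity of a class of finite-state channels," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[5] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[6] A. Lapidoth and J. Ziv, "On the universality of the LZ-based decoding algorithm," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[7] N. Elkayam and M. Feder, "Universal decoding via the pairwise error probability," arXiv:2609.27887, 2026.

[8] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[9] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," arXiv:1612.02526, 2016.

[10] A. Neyman and D. Okada, "Repeated games with bounded entropy," *Games Econom. Behav.*, vol. 30, 2000.

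[11] O. Gossner and N. Vieille, "How to play with a biased coin?" *Games Econom. Behav.*, vol. 41, 2002.

[12] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Math. Oper. Res.*, vol. 32, 2007.

[13] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.

[14] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[15] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[16] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[17] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, vol. 31, 1960.
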